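# An $N^{2/3}$ Law for Fastest Distributed Consensus on Generic $K$-Cored Star Networks with Fixed $K$ and Many Long Branches

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The known optimal weights for average consensus on generic $K$-cored star networks are optimal among symmetric weights. This paper asks how much can be gained from arbitrary constant real weights that preserve the average. A lower bound on the averaging time is proved for every such network, in terms of its branch lengths. For fixed $K\ge2$, it is attained up to a constant factor whenever the number of branches is at least 100 times the largest branch length. If in addition every branch has at least $N^{1/3}$ of the $N$ nodes, the optimal time to gain $p$ bits of accuracy, $1\le p<N-K$, is $\Theta(p^{1/3}N^{2/3})$. Symmetric weights need $\Omega(pN)$ iterations on the same networks, and exact averaging with constant weights needs $\Omega(N)$. The construction uses signed weights and gives no bound on their size.**

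## I. INTRODUCTION

In distributed average consensus, every node repeatedly replaces its state by a fixed linear combination of the states in its neighborhood. The number of iterations needed depends on the topology and on the weights.

Jafarizadeh and Jamalipour [1] found the fastest symmetric weights for stars whose path branches have different lengths, each length occurring at least twice. To relieve the bottleneck at the center, they replaced it by $K$ parallel nodes. They solved this generic $K$-cored star for $K$ up to a threshold.

The parallel nodes have a second effect. They create cycles, so weights that preserve the average no longer have to be symmetric. This paper measures what that freedom is worth. For fixed $K\ge2$ and sufficiently many long branches, it lowers the averaging time from at least order $N$ to order $N^{2/3}$, and no constant weights do better.

The exponent comes from a balance. Whatever the weights, the branches carry about $N/\sqrt t$ modes that survive $t$ iterations, while $K$ central nodes can act on only $Kt$ modes in that time. The harder task is to attain this balance: the slow modes must be removed without amplifying the others.

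Section II reviews earlier work and Section III defines the problem. The results are stated in Section IV and proved in Section V. Section VI compares them with symmetric weights, and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [2] showed that optimizing symmetric weights is a semidefinite program, whereas the general problem is not convex. The symmetric problem was solved for $K$-cored stars with equal branches in [3] and with unequal branches in [1]. These are the closest earlier results.

Non-symmetric weights were optimized numerically by Kim, Gu and Postlethwaite [4]. Hao and Barooah [5] obtained size-independent rates on lattices with asymmetric weights, but their limit is not the average. Olshevsky and Tsitsiklis [6] proved a quadratic lower bound on the averaging time of a path, where preserving the average forces symmetry. Exact averaging is possible with memory [7], or with time-varying weights in at most twice the radius of the graph (see [8]). Neither resource is allowed here.

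The construction borrows two ideas. One is the continued fraction of a Stieltjes string [9]. The other is to assign eigenvalues by perturbing a degenerate solution with an invertible Jacobian, as in Wang's pole placement theorem [10] and the nilpotent-Jacobian method [11].

## III. AVERAGE CONSENSUS WITH GENERAL WEIGHTS

A generic $K$-cored star has $K$ mutually non-adjacent central nodes and $n$ path branches with $m_1,\dots,m_n\ge1$ nodes. One end of each branch, its *head*, is adjacent to all central nodes. Write

$$N=K+\sum_i m_i,\qquad m=\max_i m_i,\qquad N_\ell=\sum_{i:\,m_i>\ell}m_i .$$

The states evolve by $x(t+1)=Wx(t)$. A real matrix $W$ is *admissible* if $W\mathbf 1=\mathbf 1$, $\mathbf 1^TW=\mathbf 1^T$, and $W_{uv}=0$ for distinct non-adjacent nodes $u,v$. These conditions are necessary for a local iteration to converge to the average [2].

Let $\Pi=\mathbf 1\mathbf 1^T/N$, and let $\|\cdot\|$ denote the Euclidean norm and its operator norm. For $p\ge1$, the *averaging time* and its optimal value are

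$$T_p(W)=\min\{t\ge1:\ \|W^t-\Pi\|\le2^{-p}\},\qquad T_p^*=\min_{W\text{ admissible}}T_p(W).$$

For symmetric $W$, the norm $\|W^t-\Pi\|$ is the $t$-th power of the second largest eigenvalue modulus (SLEM). Minimizing $T_p$ over symmetric matrices is therefore the problem of [1]. For general $W$, the time $T_p$ also accounts for transients, which SLEM ignores.

## IV. MAIN RESULTS

### A. Lower Bound for All Constant Weights

**Theorem 1.** *On every generic $K$-cored star, every admissible $W$ satisfies $T_p(W)\ge m/10$ and, for every integer $\ell\ge1$,*

$$T_p(W)\ \ge\ \min\left\{\frac{p(\ell+1)^2}{15},\ \frac{N_\ell}{16K\ell}\right\}.\tag{1}$$

### B. Weights That Attain the Bound

**Theorem 2.** *Let $K\ge2$ and $n\ge100m$, and let $1\le\ell\le m$ be an integer. There is an admissible $W$ such that*

$$\|W^t-\Pi\|\le2\Big(1-\frac1{4\ell^2}\Big)^t\quad\text{for all }t\ge1000\Big(m+\ell^2+\frac{N_\ell}{\ell}\Big).\tag{2}$$

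### C. Optimal Averaging Time

**Corollary 1.** *Let $K\ge2$, $n\ge100m$ and $1\le p<N_1$. Let $\ell_p$ be the least positive integer with $N_{\ell_p}\le p\ell_p^3$. Then*

$$\frac1{74}\Big(m+\frac{p\ell_p^2}{K}\Big)\ \le\ T_p^*\ \le\ 2000\,(m+p\ell_p^2).$$

*In particular, if $K$ is fixed and all $m_i\ge N^{1/3}$, then $T_p^*=\Theta(p^{1/3}N^{2/3})$.*

**Remark 1.** Letting $p\to\infty$ in (1) with $\ell=1$ shows that $W^t=\Pi$ requires $t\ge N_1/(16K)$. The sublinear time in Corollary 1 therefore cannot come from finite-time consensus.

**Remark 2.** The hypothesis $K\ge2$ is necessary. For $K=1$ the network is a tree, every admissible matrix is symmetric, and the linear lower bound of Section VI applies.

## V. PROOF OF MAIN RESULTS

### Proof of Theorem 1

Let $t=T_p(W)<\infty$. Deleting an edge $\{u,v\}$ of a branch separates the outer part of that branch. Comparing the row sums and column sums over this part gives $W_{uv}=W_{vu}$. Hence the principal submatrix $W_B$ on the branch nodes is symmetric.

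A *window* is a run of $\ell$ consecutive non-head nodes of a branch, together with their neighbors. Let $R$ be the norm of the principal submatrix on a window. For $1\le k\le\ell$, put $f_j=\sin(\pi kj/(\ell+1))$ at the $j$-th node of the run and $f=0$ elsewhere. Then

$$f^T(I-W)f=\sum W_{uv}(f_u-f_v)^2,$$

where the sum is over the edges of the window. Since $|W_{uv}|\le R$,

$$f^TWf\ \ge\ \Big(1-\frac{R\pi^2k^2}{(\ell+1)^2}\Big)\|f\|^2.\tag{3}$$

*The bound (1).* The left side of (3) is at most $R\|f\|^2$. Taking $k=1$ gives

$$R\ge\big(1+\pi^2/(\ell+1)^2\big)^{-1}\ge e^{-\pi^2/(\ell+1)^2}.$$

Suppose $t<p(\ell+1)^2/15$. As $\pi^2/15<\ln2$, every window has $R>2^{-p/t}$.

Starting from its outer end, a branch with $m_i>\ell$ contains $\lfloor(m_i+2)/(\ell+3)\rfloor\ge m_i/(8\ell)$ disjoint, non-adjacent windows. The submatrix on all these windows is block diagonal. By Cauchy interlacing at both ends of the spectrum, $W_B$ has at least $N_\ell/(8\ell)$ eigenvalues of modulus greater than $2^{-p/t}$.

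Now consider vectors $x$ supported on the branches such that $\mathbf 1^Tx=0$ and $Wx,\dots,W^tx$ vanish at all central nodes. These are $Kt+1$ linear conditions, and they imply

$$\|W_B^tx\|=\|(W^t-\Pi)x\|\le2^{-p}\|x\|.$$

So $W_B$ has at most $Kt+1\le2Kt$ eigenvalues of modulus greater than $2^{-p/t}$. This proves (1).

*The bound $m/10$.* We may assume $\ell:=m-t-1\ge2$, since otherwise $m\le3t$. Take the outermost window of a longest branch. A unit vector $f$ supported there does not reach the center in $t$ steps, so

$$\|W^tf\|=\|W_B^tf\|\ge|f^TWf|^t$$

by Jensen's inequality. The matrix $W^t$ fixes $\mathbf 1$ and contracts $\mathbf 1^\perp$, so $\|W^t\|=1$. It follows that $R\le1$.

The vector in (3) with $k=2$ is orthogonal to $\mathbf 1$. If $(m-t)^2>8\pi^2t$, it would give $\|W^t-\Pi\|>(1-1/(2t))^t\ge1/2$, a contradiction. Hence $m\le t+9\sqrt t\le10t$. ∎

### Plan of the Construction

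The next five subsections prove Theorem 2. Very weak edges cut the long branches into blocks of at most $\ell$ nodes. Each block creates one slow mode, and two central nodes move all these modes to eigenvalue zero. The modes inside the blocks are given exactly the same eigenvalues in different branches. For each such eigenvalue, all copies but one then decouple from the center and decay at rate $\Omega(\ell^{-2})$. The remaining copy is also moved to zero.

### Feedback Through Two Central Nodes

Call two of the central nodes *hubs*. The other $K-2$ use only their edges to the head of branch 1, and from now on they count as nodes of that branch.

Give each branch nonzero symmetric edge weights. Also give it a *root weight* $s_i\neq0$, regarded as the weight of an edge entering its head $h_i$. Let $J_i$ be the weighted Laplacian of the branch, with $s_i$ added to the diagonal entry of $h_i$. Put

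$$J=\bigoplus_iJ_i,\qquad \sigma=J\mathbf 1,\qquad S=\sum_is_i.$$

The vector $\sigma$ equals $s_i$ at $h_i$ and zero elsewhere. By the matrix-tree theorem, $\det J$ is the product of all the weights. Define

$$Z_i(\lambda)=\mathbf 1^TJ_i(J_i-\lambda)^{-1}\mathbf 1,\qquad g_i(\lambda)=\big[(J_i-\lambda)^{-1}\big]_{h_ih_i}.$$

The function $Z_i$ has only simple poles, $Z_i(0)$ is the size of the branch, and

$$s_i+\lambda Z_i=s_i^2g_i.\tag{4}$$

Finally, assign to each branch a *multiplier* $q_i(\lambda)=1+a_i\lambda$ with $a_i$ real.

**Lemma 1.** *Let $E(\lambda)=\prod_{j=1}^d(1-\lambda/\mu_j)$ divide $\det(J-\lambda)$. Suppose that*

- *(a) $G(\lambda)=\sum_iq_iZ_i-N(1-\lambda)^{d+1}/E$ has no finite poles;*
- *(b) $S+\sum_j\mu_j=d+1$;*
- *(c) $S\prod_j\mu_j<0$.*

*Then there is an admissible $W=I-L$ with the following properties.*

1. *$\det(L-\lambda)$ is a nonzero multiple of $\lambda(1-\lambda)^{d+1}\det(J-\lambda)/E$.*
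2. *If $\sigma^Tx=0$, then $L^T(0,x)=(0,Jx)$, where the hub coordinates are listed first.*
3. *If $Jx=\beta x$ and $\sum_iq_i(\beta)s_ix_{h_i}=0$, then $L(y,x)=\beta(y,x)$ for some $y$ with $\|y\|\le|\sigma^Tx|/|\beta|$.*

*Proof.* Let $a_0=-N\prod\mu_j$. By (b), at infinity we have

$$N(1-\lambda)^{d+1}/E=a_0(\lambda-S)+O(1/\lambda).$$

Also $q_iZ_i\to-a_is_i$ at infinity, and $G(0)=-2$. So (a) gives

$$2+a_0\lambda+\sum_iq_iZ_i=\frac{N(1-\lambda)^{d+1}}{E},\qquad\sum_ia_is_i=2+a_0S.\tag{5}$$

By (c) there are real $\delta_1,\delta_2$ of opposite signs with $\delta_1+\delta_2=S$ and $\delta_1\delta_2=-S/a_0$. Set

$$v_{1i}=\frac{\delta_2(1+a_i\delta_1)}{\delta_2-\delta_1},\quad v_{2i}=1-v_{1i},\quad
L=\begin{pmatrix}\operatorname{diag}(\delta_1,\delta_2)&-B\\-\sigma\delta^T/S&J\end{pmatrix},$$

where $B_{k,h_i}=v_{ki}s_i$ and the other entries of $B$ vanish. The second identity in (5) gives $\sum_iv_{ki}s_i=\delta_k$. Hence all rows and columns of $L$ sum to zero, and $W$ is admissible. Property 2 is immediate.

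By (4), the Schur complement of $J-\lambda$ in $L-\lambda$ is $\operatorname{diag}(\delta_k-\lambda)-u\delta^T/S$, with $u_k=\delta_k+\lambda\sum_iv_{ki}Z_i$. Its determinant is

$$-\frac{\lambda}{S}(\delta_1-\lambda)(\delta_2-\lambda)\sum_k\frac{\delta_k\big(1+\sum_iv_{ki}Z_i\big)}{\delta_k-\lambda}
=\frac{\lambda}{a_0}\Big(2+a_0\lambda+\sum_iq_iZ_i\Big).$$

The equality uses $q_i=v_{1i}(1-\lambda/\delta_2)+v_{2i}(1-\lambda/\delta_1)$. Together with (5), this proves property 1.

For property 3, put $X=\mathbf 1^Tx=\sigma^Tx/\beta$. The hypothesis says that $\sum_ia_is_ix_{h_i}=-X$. Take $y=X(\delta_2,-\delta_1)/(\delta_1-\delta_2)$, so that $\|y\|\le|X|$. The branch rows of the eigenvalue equation hold because $\delta^Ty=0$. The first hub row holds because

$$(Bx)_1=\frac{\delta_2(\beta-\delta_1)X}{\delta_2-\delta_1}=(\delta_1-\beta)y_1.$$

The last row follows by summing all rows, since $y_1+y_2+X=0$. ∎

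### Cancellation Between Two Branches

A *string* is a sequence of nodes, each with a mass $\nu>0$ and the resistance $r$ of the edge entering it. The empty string has polynomials $(A,D)=(0,1)$. Putting a node in front of a string with polynomials $(A^-,D^-)$ gives

$$A=A^-+\nu D^-,\qquad D=D^--\lambda rA.\tag{6}$$

Write $Z=A/D$. If all resistances are nonzero, then $\deg D$ is the number of nodes and $Z(\infty)=0$. A zero resistance between two nodes merges their masses.

A path branch is a string with unit masses whose resistances are the reciprocals of the weights. For it, $Z=Z_i$ and $D=\det(I-\lambda J_i^{-1})$. Indeed, (6) solves the eigenvalue recurrence inward from the outer end: $D^-$ is the value at the current node, and $A$ is the sum of the values from that node outward.

**Lemma 2.** *Take two strings, with data $Z',D'$ and $Z,D$, the first having one more node than the second. Number their $k$ nodes alternately from the front, beginning with the first string. Let $c_j=c+\nu_1+\dots+\nu_{j-1}$, and assume $c_1,\dots,c_k\ne0$. Put*

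$$\Psi=\big(c+Z+(1+\lambda)Z'\big)DD'.$$

*At the nonzero resistances $r_1=1/c_1$ and $r_j=1/c_j-1/c_{j-1}$ $(j\ge2)$, the polynomial $\Psi$ is the constant $c_{k+1}$. At the same point, $\partial\Psi/\partial r_j$ has degree exactly $k-j+1$ and vanishes at $\lambda=0$.*

The proof is in Appendix A.

### Division of Branches into Blocks

*Pairs.* Set aside branch 1, and also branch 2 if $n$ is even. Sort the other branches by length and pair consecutive ones. The length differences within pairs sum to at most $m$. So at most $m$ pairs are unequal, and at least $n/2-1-m\ge0.4n$ are equal. Put

$$n_0=\min\{n,\,100(m+\ell^2)\}\ge100m,\qquad b=\lfloor n_0/(50\ell)\rfloor\ge2.$$

If $n=n_0$, declare every pair *cut*. Otherwise, cut the unequal pairs and the equal pairs of length greater than $\ell$, and then further equal pairs until at least $0.4n_0$ equal pairs are cut. In both cases at least $0.4n_0$ equal pairs are cut, and the number of cut pairs satisfies $n_c\le n_0+N_\ell/\ell$.

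All remaining branches are *plain*. Apart from those set aside, plain branches have length at most $\ell$ and occur only when $n>n_0$.

*Blocks.* In a cut pair with lengths $m'\le m''$, divide the outermost $m'-1$ nodes of both branches into the same sequence of blocks:

- Take $\lfloor(m'-1)/\ell\rfloor$ blocks of size $\ell$, and give them the types $1,2,\dots$.
- Write the remainder in base $b$. For each nonzero digit $j$ in position $e$, take one block of size $jb^e$ and type $(j,e)$.

No type occurs twice in a branch. The branch of length $m'$ is called *active*, and its head forms one more block, of size one. The inner $m''-m'+1$ nodes of the other branch form its *stem*.

The edge entering each block is *weak*. This includes the root edge of an active branch. All other edges are *firm*.

*Reference weights.* Make two copies of the list of block types, called the two *families*. Each cut pair will use one family. Choose reference weights in $(1/4,1/3)$ for the firm edges of each of these *pieces*:

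- every block type in each family;
- the stem of every unequal pair;
- each branch set aside, with one common weight $\omega$ on the edges to the extra central nodes;
- one path for each length occurring among the other plain branches, shared by all of them with that length.

A block has its weighted Laplacian as its matrix. For the other pieces, the root weight is included as in $J_i$.

If $K\ge4$, the vectors supported on the extra central nodes with sum zero are eigenvectors of $J_1$ with eigenvalue $\omega$. Call them *twin vectors*. Whenever $K\ge3$, choose $\omega$ outside the spectrum of the submatrix of $J_1$ on the non-head path nodes. Apart from twin vectors, each piece then has simple eigenvalues, and each eigenvector of a rooted piece is nonzero at its head.

Let $\mathcal B$ be the set of nonzero eigenvalues of the pieces, omitting those of twin vectors. Let $\mathcal B_0\subseteq\mathcal B$ consist of those belonging to block types. We require two generic conditions.

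- (G1) For every block type, the map from its weights to its nonzero eigenvalues has an invertible Jacobian.
- (G2) Different pieces have no common nonzero eigenvalue, and $\mathcal B$ contains neither $1$ nor $\omega$.

To obtain (G1), apply the Cauchy–Binet formula. It shows that the $j$-th elementary symmetric function of the eigenvalues contains every product of $j$ distinct weights, with positive coefficient, and no other monomial. The lexicographic leading monomials $w_1\cdots w_j$ are algebraically independent, so these functions are too. Their Jacobian is therefore not identically zero. Condition (G2) then follows by slightly rescaling each piece.

Appendix B verifies that

$$|\mathcal B|+|\mathcal B_0|+2\le0.4n_0.\tag{7}$$

*Roles of the one-node stems.* Each equal cut pair has a one-node stem. By (7), we can give these stems the following roles and reference values.

- For each $\beta\in\mathcal B_0$, one *holder* has root weight $\beta$ and multiplier $1$.
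- For each $\beta\in\mathcal B$, one *canceller* has root weight $s=\beta$ and multiplier $1+a\lambda$, where $1+a\beta=-M_\beta$.
- The others, at least two, are *spares*. A spare has root weight $s$ and multiplier $1+a\lambda$, where $a=-1/s$.

To define $M_\beta$, regard the holders and the stems of unequal pairs as branches on their own. The sum of their functions $Z$ and those of all plain branches is

$$\sum_{\beta\in\mathcal B}\frac{M_\beta}{1-\lambda/\beta}.$$

Each $M_\beta$ is positive, because a unit eigenvector $\varphi$ contributes $(\mathbf 1^T\varphi)^2=(s\varphi_{\rm head}/\beta)^2$.

The pair containing the holder or canceller of $\beta$ uses a family in which $\beta$ does not occur. Other pairs use either family. Plain branches, and the longer branches of unequal pairs, have multiplier $1$.

*Weak weights.* Number the cut pairs $g=0,1,\dots$. Merge each block into one node whose mass is its size, and omit the stem. Pair $g$ then gives two strings as in Lemma 2, with $k_g$ nodes and total mass $\bar\nu_g<N$.

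Apply Lemma 2 with $c=N-\bar\nu_0$ for $g=0$, and with $c=-\bar\nu_g$ for $g\ge1$. In each case $c_1,\dots,c_{k_g}$ are nonzero. We obtain reference resistances $r_{g,j}$, with $\Psi=N$ for pair 0 and $\Psi=0$ for the others.

Let $\Lambda_g$ be the zero set of $DD'$ for pair $g$. It does not contain $0$. Choose $\gamma_g>0$ so that the sets $\gamma_g\Lambda_g$, $g\ge1$, are disjoint. For small $\varepsilon>0$ put

$$\eta_0=\varepsilon^2,\qquad\eta_g=\gamma_g\varepsilon\quad(g\ge1).$$

The weak edges of pair $g$ receive the weights $\eta_g/r_{g,j}$. Its active branch receives the multiplier $1+\lambda/\eta_g$.

*Spare weights.* Define

$$d=\#\{\text{weak edges}\}+2|\mathcal B|+\#\{\text{spares}\}.$$

Appendix B shows that

$$d+1\le1000\,(m+\ell^2+N_\ell/\ell).\tag{8}$$

Let $S_0$ be the sum of the firm root weights other than those of the spares, and let $\Sigma_0=2\sum_{\beta\in\mathcal B}\beta$. Rescale all firm reference weights chosen so far by a common factor close to 1, so that both

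$$\bar s=\tfrac12(d+1-S_0-\Sigma_0)\qquad\text{and}\qquad S_0+\bar s$$

are nonzero. Give the spares distinct weights outside $\mathcal B\cup\{0,\omega\}$, with sum $\bar s$. As there are at least two spares, their product can have either sign. Choose it so that $S_0+\bar s$ times the product of all weights in the branches is negative.

### Determination of Weights via the Implicit Function Theorem

Let $\xi$ collect the resistances $r_{g,j}$, the values $(s,a)$ of all cancellers, the values $a$ of all spares, and the weight of one spare. We vary $\xi$ near its reference value.

At $\varepsilon=0$, each $J_i$ splits along its weak edges. By (G2), the choice of families and the choice of spare weights, the nonzero eigenvalues within a cut branch are simple. By (G1) and the implicit function theorem, we can therefore choose the weights inside each individual block, and the holder weights, as analytic functions of $(\varepsilon,\xi)$ such that:

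> Every eigenvalue of $J_i$ that comes from a nonzero eigenvalue of a block or a holder stays exactly equal to its reference value.

Consequently, for each $\beta\in\mathcal B$, all eigenvalues of $J$ near $\beta$ other than the canceller's have one common value $\tilde\beta$. It differs from $\beta$ only if $\beta$ belongs to the stem of an unequal pair.

Define $E$ to have as its $d$ roots:

- all eigenvalues of $J$ that tend to zero, with multiplicity;
- each $\tilde\beta$, once;
- the eigenvalue coming from each canceller and each spare.

Then $E$ divides $\det(J-\lambda)$. The product $EG$ is a polynomial, since twin vectors contribute no pole. The remaining eigenvalues of $J$ are positive, so $\prod\mu_j$ has the sign of $\det J$. Thus condition (c) of Lemma 1 holds for small $\varepsilon>0$ and $\xi$ near its reference value.

To enforce (a), we use an elementary fact. If a rational function has at most $k$ poles inside a contour, counted with multiplicity, and its integrals against $1,z,\dots,z^{k-1}$ vanish, then it has no pole there. All integrals below are divided by $2\pi i$ and taken over contours symmetric about the real axis, so they are real.

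*Poles near zero.* Fix a pair $g$ and put $\lambda=\eta_gz$. In (6), a weak edge of this pair has $\lambda r=zr_{g,j}$, and a firm edge has $\lambda r=O(\varepsilon)$. The polynomials of the two branches are therefore analytic in $(\varepsilon,\xi)$. At $\varepsilon=0$ they are those of the merged strings, except that the stem adds a constant to $Z$. By Hurwitz's theorem, the $k_g$ small eigenvalues of the pair have the form $\eta_g\zeta$, with $\zeta$ near $\Lambda_g$.

Let $\Gamma_g$ be a union of sufficiently small circles around the points of $\Lambda_g$. Impose

$$\oint_{\Gamma_g}z^jG(\eta_gz)\,dz=0,\qquad0\le j<k_g.\tag{9}$$

Other branches have no poles inside $\Gamma_g$, so their terms can be dropped.

The term $N(1-\lambda)^{d+1}/E$ extends analytically to $\varepsilon=0$ on $\Gamma_g$, because symmetric functions of an isolated cluster of roots are analytic. For $g=0$ its limit is $N/(DD')$. For $g\ge1$ its limit is zero, since each eigenvalue $\varepsilon^2\zeta$ of pair 0 contributes a factor $\varepsilon\zeta/(\varepsilon\zeta-\gamma_gz)$. So in both cases (9) extends analytically to $\varepsilon=0$, where it reads

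$$\oint_{\Gamma_g}z^j\,\frac{\Psi-c_{k_g+1}}{DD'}\,dz=0.$$

By Lemma 2, the reference resistances solve these equations. Their Jacobian in the $r_{g,j}$ is invertible. Indeed, a kernel vector gives a combination of the derivatives $\partial\Psi/\partial r_j$ that is divisible by $DD'$. This combination has degree at most $k_g$ and vanishes at zero, so it is zero. The derivatives have distinct degrees, so the kernel vector is zero.

*The other poles.* On a small circle around each $\beta\in\mathcal B$, impose

$$\oint G\,d\lambda=\oint(\lambda-\beta)G\,d\lambda=0.\tag{10}$$

On a small circle around the reference weight of each spare, impose

$$\oint G\,d\lambda=0.\tag{11}$$

On these circles $G$ is analytic in $(\varepsilon,\xi)$, including at $\varepsilon=0$. The term containing $E$ tends to zero. For the active branch of pair $g$, (4) gives

$$q_iZ_i=\frac{\eta_g+\lambda}{r_{g,1}}\cdot\frac{s_ig_i-1}{\lambda}\ \longrightarrow\ -\frac1{r_{g,1}}.$$

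Hence, at $\varepsilon=0$,

$$G=\text{const}+\sum_{\beta\in\mathcal B}\frac{M_\beta}{1-\lambda/\beta}+\sum_{\text{cancellers, spares}}\frac{1+a\lambda}{1-\lambda/s}.$$

Equations (10) become

$$\beta M_\beta+s(1+as)=0,\qquad(s-\beta)\,s(1+as)=0.$$

They hold at the reference values, and their Jacobian in $(a,s)$ has determinant $-\beta^3M_\beta\ne0$. Equation (11) becomes $s(1+as)=0$, with derivative $s^2\ne0$ in $a$.

*Solving the system.* Finally impose (b). It holds at the reference point by the choice of $\bar s$, and its derivative in the variable spare weight is 2.

Equations (9)–(11) and (b) form a square analytic system in $\xi$. Order the unknowns as resistances, cancellers, the variable spare weight, and the values $a$ of the spares. At $\varepsilon=0$ the Jacobian is then block triangular with invertible diagonal blocks. So for every small $\varepsilon>0$ there is a real solution, and it tends to the reference point as $\varepsilon\to0$. Conditions (a)–(c) hold there, and Lemma 1 supplies $W$.

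### Decay of the Remaining Modes

The eigenvalue of the canceller of $\beta$ differs from $\tilde\beta$. Otherwise $(1-\lambda)^{d+1}/E$ would have a double pole at $\tilde\beta\ne1$, which the simple poles of the $Z_i$ could not cancel.

The eigenspace of $J$ at $\tilde\beta$ has an orthonormal basis of vectors $\varphi_i$, one in each branch having that eigenvalue. They can be chosen to converge, as $\varepsilon\to0$, to eigenvectors of the corresponding pieces or holders. In this basis define two vectors by

$$\alpha_i=s_i\varphi_i(h_i),\qquad\alpha_i'=q_i(\tilde\beta)\,\alpha_i.$$

Then $\|\alpha\|^2\to\beta^2M_\beta>0$.

Moreover, $\alpha'-\alpha\to0$. Indeed, if $q_i\ne1$, then $\varphi_i$ converges to a vector on a block that does not contain the head. So $\varphi_i(h_i)\to0$, while $a_is_i$ stays bounded.

Let $U_\beta$ be the hyperplane $\alpha^\perp$ of this eigenspace, extended by zeros at the hubs. Let $V_\beta$ be the hyperplane $\alpha'^\perp$, extended linearly to eigenvectors of $L$ as in property 3 of Lemma 1. For a unit vector $x\perp\alpha'$,

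$$|\sigma^Tx|=|\alpha^Tx|\le\|\alpha-\alpha'\|\to0.$$

So its hub coordinates and its distance from $U_\beta$ tend to zero, uniformly in $x$.

Let $U$ and $V$ be the sums of these spaces over $\mathcal B$, with the twin vectors added to both. Let $Q$ be the orthogonal projection onto $U$. The summands of $U$ are mutually orthogonal. We may therefore fix $\varepsilon$ so small that $Q$ maps $V$ bijectively onto $U$ and

$$\|v\|\le2\|Qv\|\qquad(v\in V).\tag{12}$$

By property 2, the space $U^\perp$ is invariant under $W$, and $QW^t=(I-J)^tQ$. The eigenvalues of $J$ on $U$ are exactly the roots of $\det(J-\lambda)/E$. By property 1, the eigenvalues of $W$ on $U^\perp$ are therefore $1$, once, and $0$, with multiplicity $d+1$. Since $\mathbf 1\in U^\perp$ and $\mathbf 1^\perp$ is invariant, $W^t=\Pi$ on $U^\perp$ for $t\ge d+1$.

An eigenvalue of $J$ on $U$ is either $\omega$ or is shared by several branches. In the second case it belongs to a block type or a plain path with $k\le\ell$ nodes. With unit weights, the nonzero eigenvalues of such a piece lie between $4\sin^2(\pi/(4k+2))\ge k^{-2}$ and $4$. With the reference weights they lie in $[1/(4\ell^2),4/3]$, as does $\omega$. So $I-J$ has norm at most $\rho=1-1/(4\ell^2)$ on $U$.

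Write an arbitrary $x$ as $x'+v$, with $x'\in U^\perp$ and $v\in V$. We have $\Pi v=0$, because $V$ is spanned by eigenvectors of $L$ with nonzero eigenvalues. For $t\ge d+1$, it follows that $(W^t-\Pi)x=W^tv\in V$. By (12),

$$\|(W^t-\Pi)x\|\le2\|QW^tv\|=2\|(I-J)^tQx\|\le2\rho^t\|x\|.$$

Together with (8), this proves Theorem 2. ∎

### Proof of Corollary 1

Since $p<N_1$ and $N_m=0$, we have $2\le\ell_p\le m$. Apply (1) with $\ell=\ell_p-1$, for which $N_\ell>p\ell^3$. This gives $T_p^*\ge p\ell_p^2/(64K)$. Combining it with $T_p^*\ge m/10$ gives the lower bound.

For the upper bound, use Theorem 2 with $\ell=\ell_p$. Then $N_\ell/\ell\le p\ell^2$, and the right side of (2) is at most $2^{-p}$ once $t\ge6p\ell^2$.

If all $m_i\ge N^{1/3}$, then $\ell_p=\lceil((N-K)/p)^{1/3}\rceil$ and $m\le n\le N^{2/3}$. The last assertion follows. ∎

## VI. COMPARISON WITH SYMMETRIC WEIGHTS

A standard bottleneck estimate applies to all symmetric weights, including those of [1]. Suppose $m\le N/2$, and let $W=I-L$ be symmetric and admissible with SLEM $\rho<1$. Let $e_i$ be the indicator vector of the $i$-th path branch and $e$ that of the $K$ central nodes. Since $L\mathbf 1=0$ and different branches are not adjacent,

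$$\frac{(1-\rho)(N-K)}2\le(1-\rho)\sum_im_i\Big(1-\frac{m_i}N\Big)\le\sum_ie_i^TLe_i=e^TLe\le2K.$$

Thus $\rho\ge1-4K/(N-K)$. For $N\ge9K$, this gives $T_p(W)\ge p(N-K)/(8K)$.

Table 1 compares this bound with Corollary 1 and Remark 1.

*Table 1. Number of iterations for fixed $K\ge2$ and $n\ge100m$.*

| Branch lengths | $T_1$, symmetric weights | $T_1$, best constant weights | Exact averaging, constant weights |
|---|---|---|---|
| All equal to $m$, with $2\le m\le N^{1/3}$ | $\Omega(N)$ | $\Theta(m^2)$ | $\Omega(N)$ |
| $m=\Theta(\sqrt N)$ and $N_\ell=\Theta(N/\ell)$ for $1\le\ell\le m/2$ | $\Omega(N)$ | $\Theta(N^{1/2})$ | $\Omega(N)$ |
| All at least $N^{1/3}$ | $\Omega(N)$ | $\Theta(N^{2/3})$ | $\Omega(N)$ |

## VII. CONCLUSION

For fixed $K\ge2$, $n\ge100m$ and $1\le p<N_1$, the optimal averaging time over all constant weights is $\Theta(m+p\ell_p^2)$, where $\ell_p$ is read from the distribution of branch lengths. When every branch has at least $N^{1/3}$ nodes, the time to halve the error can be improved from $\Omega(N)$ to $\Theta(N^{2/3})$, and no further.

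The upper bound is an existence result in exact arithmetic. It does not control the size of the weights or of the intermediate states, and its constants have not been optimized. The lower bound holds however large those quantities are. The sharp dependence on a growing $K$, and the optimal time for stars with few branches, remain open.

## APPENDIX A
### PROOF OF LEMMA 2

Let $Y_j$ and $D_j$ be the function $Z$ and the polynomial $D$ of the string formed by nodes $j,j+2,\dots$. For $j>k$ put $Y_j=0$ and $D_j=1$. Then $Z'=Y_1$ and $Z=Y_2$. With $X_j=\nu_j+Y_{j+2}$, (6) gives

$$Y_j=\frac{X_j}{1-\lambda r_jX_j},\qquad D_j=(1-\lambda r_jX_j)D_{j+2}.$$

Set $e_1=1$ and $f_1=0$. For $2\le j\le k+1$, set $f_j=-1/c_{j-1}$ and $e_j=\nu_{j-1}f_j$. Define

$$\Phi_j=c_j+Y_j+Y_{j+1}+\lambda Y_j(e_j+f_jY_{j+1}).$$

Then $\Psi=\Phi_1D_1D_2$, and for arbitrary resistances

$$(1-\lambda r_jX_j)\Phi_j=c_{j+1}+Y_{j+1}+Y_{j+2}+\lambda X_j\big[(e_j-r_jc_j)+(f_j-r_j)Y_{j+1}\big].\tag{13}$$

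At the stated value of $r_j$ we have $e_j=r_jc_j$ and $f_j-r_j=f_{j+1}$. The right side of (13) is then $\Phi_{j+1}$, so

$$\Phi_jD_jD_{j+1}=\Phi_{j+1}D_{j+1}D_{j+2}.$$

Iterating gives $\Psi=\Phi_{k+1}=c_{k+1}$.

If only $r_1,\dots,r_{j-1}$ are fixed at their stated values, we still have $\Psi=\Phi_jD_jD_{j+1}$. By (13),

$$\frac{\partial\Psi}{\partial r_j}=-\lambda X_j(c_j+Y_{j+1})D_{j+1}D_{j+2}.$$

This vanishes at zero. Its degree is exactly $k-j+1$, because $X_j(c_j+Y_{j+1})\to\nu_jc_j\ne0$ at infinity and $\deg(D_{j+1}D_{j+2})=k-j$. ∎

## APPENDIX B
### PROOF OF THE COUNTS (7) AND (8)

Let $h$ be the number of base-$b$ digits of $\ell-1$, with $h=0$ if $\ell=1$. Then $b^{h-1}<\ell$.

The block types of size $\ell$ have total size at most $m$. The digit types in the highest position have total size at most $b\ell$, and those in lower positions at most $b^h/2\le b\ell$. Counting both families, $|\mathcal B_0|\le2m+4b\ell$.

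Stems of unequal pairs contribute at most $2m$ further eigenvalues, and the branches set aside at most $2m+1$. Other plain branches occur only when $n>n_0$, and they then contribute at most $\ell^2\le n_0/100$. Hence

$$|\mathcal B|+|\mathcal B_0|+2\le11m+8b\ell+n_0/100\le(0.11+0.16+0.01)\,n_0,$$

which proves (7).

Blocks of types $1,2,\dots$ lie in branches longer than $\ell$, so there are at most $N_\ell/\ell$ of them. Each cut pair has at most $2h+1$ other blocks. Also $2|\mathcal B|+\#\{\text{spares}\}\le2n_c$, since every $\beta$ has its own canceller. Therefore

$$d\le N_\ell/\ell+(2h+3)n_c.$$

If $h\ge2$, then $b<\ell$, so $n_0<50\ell(b+1)\le50\ell^2$. This forces $n=n_0$, and so $n_c\le n_0\le100b\ell$. Since $hb\le2b^{h-1}<2\ell$, we get $hn_c\le200\ell^2$. In every case, then,

$$d\le N_\ell/\ell+5n_c+400\ell^2.$$

Substituting $n_c\le100(m+\ell^2)+N_\ell/\ell$ proves (8). ∎
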